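# A KIEFER–WOLFOWITZ THEOREM FOR QUANTILES: MULTI-TASK BEST ARM IDENTIFICATION WITH LINEAR RISK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-task best arm identification with risk constraints, an agent must find, in each of $M$ tasks, the best of $K$ arms whose $S$ risk metrics have $\phi$-quantiles below a threshold. Existing results either pay for every task separately, or share data across tasks after replacing the quantiles by Gaussian means. We keep the quantiles, assume that those near level $\phi$ are linear in $d$ task features, and leave the distributions nonparametric. Let $\Delta$ be the feasibility gap on the probability scale, and let $\kappa$ bound the factor by which each density varies near its quantile. For large $M$ and $\kappa$, the minimax cost of the constraints is
$$\Theta\Big(KSd\,\frac{\phi(1-\phi)\log^2\kappa}{\Delta^2}\,\log\frac M\delta\Big).$$
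For small $\kappa$ our bounds differ by at most a factor $\log d$. The upper bound follows from a quantile analogue of the Kiefer–Wolfowitz theorem: a polynomial-time procedure estimates a quantile of every task with certified coverage, without smoothness, moment or common-scale assumptions. Its two ingredients are necessary. A design fixed in advance needs $\Omega(M/\Delta^2)$ samples, and if only the $\phi$-quantile is linear, the factor $\log^2\kappa$ becomes $\kappa^2$.

## 1 INTRODUCTION

Best Arm Identification (BAI) models experiments whose purpose is to select one option with high confidence, as in clinical trials, A/B testing and simulation. The manuscript *Multi-Task Best Arm Identification with Risk Constraint* (Anonymous), which we call the source paper, studies many such experiments at once. In each task, an arm is feasible when certain quantiles lie below a threshold, and the agent seeks the feasible arm with the largest mean. Apart from continuity of the densities, the source paper assumes nothing about the risk metrics.

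The main reason to treat tasks together is that they may be related. In personalized medicine, a task is a patient profile, an arm is a drug, and a constraint limits the chance of a severe side effect. There are too many profiles to run a trial for each. One would like to certify a drug for all profiles by testing it on a few.

For means, the theorem of Kiefer & Wolfowitz (1960) makes this possible: if the means are linear in $d$ features, then $O(d\log(M/\delta)/\Delta^2)$ samples estimate all $M$ of them to accuracy $\Delta$. The source paper motivates its formulation by such linear structure. However, its linear extensions (Section 6 and Appendix E.2) replace the quantile constraints by constraints on Gaussian means, and give lower bounds only.

The quantile case has a difficulty of its own. Data locate a quantile on the probability scale, whereas linearity holds on the scale of values. Passing to values and back loses a ratio of densities.

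We determine how much of this loss is unavoidable. Our contributions are as follows.

- We prove a lower bound of order $KSd\,\phi(1-\phi)\Delta^{-2}\log^2\kappa\,\log(M/\delta)$, where $\kappa$ is a local density ratio. It holds even when all quantiles are linear. As $\kappa\to\infty$, or if the design is fixed in advance, the cost is linear in $M$ already in dimension four (Theorem 1).
- We give a procedure that estimates a quantile of every task to accuracy $\Delta$ on the probability scale, using $O(d\,\phi(1-\phi)\Delta^{-2}(\log^2\kappa+\log 2d)\log(M/\delta))$ samples. Whatever it reports is valid regardless of $\kappa$ (Theorem 2). It yields a BAI strategy that meets the lower bound (Theorem 3).
- We show that linearity at the single level $\phi$ is exponentially weaker. The dependence on $\kappa$ is then $\kappa^2$ (Theorem 4).

**Best arm identification with quantiles.** David et al. (2018), Agrawal et al. (2021) and Howard & Ramdas (2022) treat quantiles of unrelated arms, so their costs add over the arms. Linear BAI (Soare et al., 2014) and its constrained version (Camilleri et al., 2022) concern means. Degenne & Serré (2026) characterize the limit $\delta\to0$ at a fixed instance of a general model. Our bounds hold at finite $\delta$ and are explicit in the size of the problem.

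**Quantile regression.** Linear quantile models are standard (Koenker, 2005). Their high-dimensional and finite-sample theory assumes conditional densities that are smooth and bounded above and below, uniformly over the covariates, and its guarantees depend on these bounds (Belloni et al., 2019; Pan & Zhou, 2021). Optimal designs have been derived from the asymptotic covariance (Dette & Trampisch, 2012). Recent regret bounds for linear quantile bandits also involve the local density (GRAB, 2026). Without a model, coverage conditional on the covariate is unattainable in general (Barber et al., 2021). We know of no earlier guarantee that is uniform over tasks and logarithmic in the density ratio.

**Borrowed techniques.** Weighted regression of sample quantiles is used by Chamberlain (1994). Lloyd (1952) used the linearity of expected order statistics in location–scale families. Our leverage argument follows Cohen et al. (2015), and we boost an abstaining learner in the manner of Hopkins et al. (2020). The lower bounds use the change of measure of Kaufmann et al. (2016), a device modelled on the density-restoring partitions of Göös et al. (2017), and nearly orthogonal features as in Du et al. (2020). Theorem 4 uses the randomized multilevel estimator of Rhee & Glynn (2015).

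## 2 PROBLEM FORMULATION

Task $a\in[M]$ has a known feature vector $x_a\in\mathbb R^d$. In this task, arm $i\in[K]$ has an objective $X_i^a\sim N(\beta_i^\top x_a,1)$ and risk metrics $Y^a_{ij}$, $j\in[S]$. Let $F^a_{ij}$ be the distribution function of $Y^a_{ij}$, and let $Q^a_{ij}(u)=\inf\{y:F^a_{ij}(y)\ge u\}$. For every task, the agent must solve
$$\max_{i\in[K]}\ \beta_i^\top x_a\quad\text{s.t.}\quad Q^a_{ij}(\phi)\le b\ \ \forall j\in[S].$$
Write $v=\phi(1-\phi)$.

**Assumption 1.** *Every task has a unique best feasible arm, and every $F^a_{ij}$ is continuous.*

**Assumption 2.** *For a known $r\in(0,v/4]$, there are unknown vectors $\theta_{ij}(u)$ such that $Q^a_{ij}(u)=x_a^\top\theta_{ij}(u)$ for all $a,i,j$ and all $|u-\phi|\le r$.*

Assumption 2 is a local form of the usual linear quantile model. It includes $Y=x^\top\mu+(x^\top\gamma)\varepsilon$, with $x^\top\gamma>0$ and any unknown continuous noise $\varepsilon$. We impose no norm bounds.

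At each step, the agent chooses a task, an arm and a metric, and observes one independent draw. At a stopping time $\tau$, it recommends an arm for each task. A strategy is *$\delta$-correct* on a class of instances if, on each of them, it stops with some wrong recommendation with probability at most $\delta$.

For $\Delta\in(0,r]$, $\kappa\ge e$ and $\Delta_0\in(0,1]$, let $\mathcal S(\Delta,\kappa,\Delta_0)$ be the class of instances that satisfy Assumptions 1–2 and the following conditions.

1. $|F^a_{ij}(b)-\phi|>\Delta$ for all $a,i,j$.
2. On $[Q^a_{ij}(\phi-\Delta),Q^a_{ij}(\phi+\Delta)]$, each $Y^a_{ij}$ has a density $f$ with $\sup f\le\kappa\inf f$.
3. In each task, the mean of the best feasible arm exceeds that of every other feasible arm by at least $\Delta_0$.

**Remark 1.** Condition 1 uses the feasibility gap of the source paper. Condition 2 compares each density only with itself. Different tasks may have arbitrarily different scales, and the tails are unrestricted.

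**Additional notation.** The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Throughout, $\delta\le1/4$, so the binary relative entropy satisfies $\mathrm{kl}(\delta,1-\delta)\ge c\log(1/\delta)$.

## 3 SAMPLE COMPLEXITY

This section gives the lower bounds and the resulting minimax rate. The proofs are in Appendix A.

### 3.1 LOWER BOUNDS

**Theorem 1.** *Let $K\ge2$, $d\ge4$ and $M\ge Kd$. For each statement below, there are features and a threshold $b$ such that every strategy that is $\delta$-correct on $\mathcal S(\Delta,\kappa,\Delta_0)$ obeys the stated bound on some instance of that class.*

*(a) In general,*
$$\mathbb E[\tau]\ge c\,S\min\{M,\ Kd\log^2\kappa\}\,\frac v{\Delta^2}\log\frac1\delta .$$

*(b) If $M\ge(KSd\log\kappa)^{200}$, then*
$$\mathbb E[\tau]\ge c\,KSd\,\frac{v\log^2\kappa}{\Delta^2}\log M .$$

*(c) If all sample sizes are fixed in advance, then $\tau\ge c\,Mv\Delta^{-2}\log(1/\delta)$, even for $\kappa=e$.*

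*In these instances $Y^a_{ij}=(x_a^\top\gamma_{ij})\varepsilon$, where the law of $\varepsilon$ is known. Hence the quantiles are linear at every level.*

In the hard instances, the quantile function changes by a factor $\kappa^{\Theta(1)}$ across $\Delta$ units of probability. Multiplying the scale of a task by a constant then moves its distribution function by only about $\Delta/\log\kappa$. A linear scale function can make such modest changes on most tasks while nearly vanishing on one. That task changes feasibility, and the others barely reveal it.

### 3.2 THE MINIMAX RATE

Let $\mathcal T$ be the smallest worst-case expected sample size of a $\delta$-correct strategy on $\mathcal S(\Delta,\kappa,\Delta_0)$, for the least favorable features and threshold. Theorem 1 and Theorem 3 below give the following.

**Corollary 1.** *Let $K\ge2$, $d\ge4$, $M\ge(KSd\log\kappa)^{200}$ and $\Delta_0^{-2}\le Sv\Delta^{-2}\log^2\kappa$. If $\log\kappa\ge\sqrt{\log d}$, then, up to absolute constants,*
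$$\mathcal T\asymp KSd\,\frac{\phi(1-\phi)\log^2\kappa}{\Delta^2}\,\log\frac M\delta .$$
*For smaller $\kappa$, the formula is correct within a factor $C\log d$.*

**Comparison to previous work.** The complexity in Proposition 1 of the source paper is a sum over all $M$ tasks. Here the dependence on $M$ is logarithmic. The rate also differs from the one for Gaussian means with a common variance in three ways. The factor $\log^2\kappa$ is new, the term $\log M$ cannot be capped at $d$, and no fixed design attains the rate.

## 4 THE OPTIMAL STRATEGY

We first solve an estimation problem for a single risk metric and then apply it to BAI. The proofs are in Appendix B.

### 4.1 A KIEFER–WOLFOWITZ THEOREM FOR QUANTILES

Drop the indices $i,j$. Let $u\in(0,1)$, $v_u=u(1-u)$ and $0<h\le v_u/2$. Suppose that each $F_a$ is continuous and that $Q_a(p)=x_a^\top\theta(p)$ for $|p-u|\le h$. We seek a point of $[Q_a(u-h),Q_a(u+h)]$ for every task.

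The only regularity parameter is the doubling ratio
$$D=\max_a\frac{Q_a(u+h)-Q_a(u-h)}{Q_a(u+h/2)-Q_a(u-h/2)}.$$
It is finite, because continuity of $F_a$ makes $Q_a$ strictly increasing. If each density varies by at most a factor $\kappa$ on $[Q_a(u-h),Q_a(u+h)]$, then $D\le1+\kappa$.

**Sampling rule.** Fix a positive integer $R$, the resolution, and put
$$s=\lceil50Rv_u/h\rceil,\qquad n=\lfloor s^2/v_u\rfloor,\qquad\eta=s/n .$$
Then $n\le CR^2v_u/h^2$ and $\eta\le h/(25R)$. So there is a set $\mathcal J=\{j_0,\dots,j_0+12R-1\}$ of integers $j$ with $j\eta\in[u-h,u-h/2]$.

A *batch* consists of $n$ draws from one task, and $Y^{[j]}$ denotes its $(js)$-th smallest value. Given a central index $k$, define the spread of the batch by
$$\widehat W(J)=\max_{1\le j\le J}e^{-j}\big(Y^{[k+j]}-Y^{[k-j]}\big).$$
For a distribution $\rho$ on the tasks, the routine $\mathrm{UPPER}(\rho)$ proceeds as follows.

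1. Draw $k$ uniformly from $\{j_0+5R,\dots,j_0+6R-1\}$.
2. Draw $a_1,\dots,a_N$ independently from $\rho$, where $N=448d$. Take three batches from each $a_l$. Record $A_l=\widehat W(4R)$ from the first, $B_l=\widehat W(2R)$ from the second, and $Z_l=Y^{[k]}$ from the third.
3. For each task $a$, let $\alpha$ minimize $\sum_l\alpha_l^2A_l^2$ subject to $\sum_l\alpha_lx_{a_l}=x_a$. Return
$$\overline q(a)=\sum_l\alpha_lZ_l+C_1\Big(\sum_l\alpha_l^2B_l^2\Big)^{1/2},$$
or $+\infty$ if no such $\alpha$ exists. The absolute constant $C_1$ is fixed in Appendix B.1.

The routine $\mathrm{LOWER}(\rho)$ applies UPPER to the negated observations, with center $1-u$, and negates the result. Call its output $\underline q(a)$. Thus $\overline q(a)$ is an upper confidence bound for the left endpoint $Q_a(u-h)$, and $\underline q(a)$ is a lower confidence bound for the right endpoint.

**Lemma 1.** *Let $R\ge C\sqrt{\log2d}$, and let $\rho$ be arbitrary.*

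*(i) For every task, $\mathbb P(\overline q(a)<Q_a(u-h))\le1/32$.*

*(ii) Let $m_a=\frac12\big(Q_a(u-h/2)+Q_a(u+h/2)\big)$. If also $R\ge C\log2D$, then $\mathbb P(\overline q(a)>m_a)\le1/32$ for an independent $a\sim\rho$.*

*The mirror statements hold for $\underline q$.*

**Stopping rule and decision rule.** We repeat the two routines, moving weight toward the tasks on which they have been inconclusive.

---

**Algorithm 1** Quantile estimation on all tasks

1. Set $T=\lceil8\log(M/\delta)\rceil$.
2. **For** $t=1,\dots,T$:
   - Let $\rho(a)\propto\exp(\text{number of earlier rounds with no proposal for }a)$.
   - Run $\mathrm{UPPER}(\rho)$ and $\mathrm{LOWER}(\rho)$ on fresh samples.
   - For each $a$ with $\overline q(a)\le\underline q(a)$, propose the value $\overline q(a)$.
3. **Output.** For each task with more than $T/2$ proposals, report their median $\hat q_a$.

---

**Theorem 2.** *Let $R\ge C\sqrt{\log2d}$. Algorithm 1 uses at most*
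$$C\,d\,\frac{u(1-u)R^2}{h^2}\log\frac M\delta$$
*samples. Its number of arithmetic operations is polynomial in this quantity and $M$.*

*(i) With probability at least $1-\delta$, every reported value lies in $[Q_a(u-h),Q_a(u+h)]$, and hence satisfies $|F_a(\hat q_a)-u|\le h$.*

*(ii) If also $R\ge C\log2D$, then with probability at least $1-\delta$ a value is reported for every task.*

**Technical novelty.** Two observations replace the usual smoothness assumptions. First, an order statistic equals $Q_a(V)$, where the law of $V$ is the same for all tasks. Its bias is therefore linear in $x_a$, and extrapolation does not amplify it. Second, the function $\log(m_a-Q_a(p))$ is monotone on $[u-h,u-h/2]$, with total variation at most $\log2D$. At a random level, it is likely to have slope $O(h^{-1}\log2D)$ at all scales at once, however rough $Q_a$ is.

### 4.2 IDENTIFYING THE BEST ARMS

For each arm and constraint, run Algorithm 1 on the windows $[\phi,\phi+\Delta]$ and $[\phi-\Delta,\phi]$. The outputs bracket the $\phi$-quantile of every task. The objective is estimated by least squares.

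**Theorem 3.** *(a) Given $\Delta,\kappa,\Delta_0$, there is a strategy that is $\delta$-correct on $\mathcal S(\Delta,\kappa,\Delta_0)$ and always satisfies*
$$\tau\le C\,Kd\left(\frac{Sv\,(\log^2\kappa+\log2d)}{\Delta^2}+\frac1{\Delta_0^2}\right)\log\frac{MKS}\delta .\tag{1}$$

*(b) There is a strategy that knows none of $\Delta,\kappa,\Delta_0$ and is $\delta$-correct on all instances satisfying Assumptions 1–2. On $\mathcal S(\Delta,\kappa,\Delta_0)$, it satisfies (1) with probability at least $1-\delta$, after two changes: the first term is multiplied by $(1+\log\log\kappa)^2$, and $MKS$ is replaced by $MKS\log(\kappa/(\Delta\Delta_0))$.*

## 5 EXTENSION TO A SINGLE LINEAR QUANTILE

Quantile regression is often analyzed under linearity at one level only. Define $\mathcal S_1(\Delta,\kappa,\Delta_0)$ as before, with $\Delta\le v/4$, but require the identity in Assumption 2 only at $u=\phi$.

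**Theorem 4.** *(a) Let $K\ge2$, $M\ge Kd$ and $d\ge C\log\kappa$. For suitable features and $b$, every strategy that is $\delta$-correct on $\mathcal S_1(\Delta,\kappa,\Delta_0)$ has, on some instance of that class,*
$$\mathbb E[\tau]\ge c\,S\min\{M,\ Kd\kappa^2\}\,\frac v{\Delta^2}\log\frac1\delta .$$

*(b) For any features, there is a strategy that is $\delta$-correct on this class and satisfies*
$$\mathbb E[\tau]\le C\,Kd\left(\frac{Sv\kappa^2\log^2(2d)}{\Delta^2}+\frac1{\Delta_0^2}\right)\log\frac{MKS}\delta .$$

So no method that relies only on linearity at level $\phi$ can match Theorem 3. Linearity on a band of levels as narrow as the gap reduces $\kappa^2$ to $\log^2\kappa$. The proof is in Appendix C.

## 6 CONCLUSION

Linear structure across tasks allows quantile constraints to be certified at nearly the cost of mean constraints. The price of leaving the distributions unspecified is the squared logarithm of a local density ratio.

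Our bounds are worst-case, and the absolute constants are far too large for direct use. Three questions remain open: 1) whether the term $\log 2d$ in (1) can be removed; 2) what the instance-wise complexity is at finite $\delta$; and 3) whether all quantile levels can be estimated together at nearly the cost of one.

## REFERENCES

- S. Agrawal, W. M. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.
- Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 2021.
- Anonymous. Multi-task best arm identification with risk constraint. Manuscript.
- R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.
- A. Belloni, V. Chernozhukov, D. Chetverikov and I. Fernández-Val. Conditional quantile processes based on series or many regressors. *Journal of Econometrics*, 2019.
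- R. Camilleri, A. Wagenmaker, J. Morgenstern, L. Jain and K. Jamieson. Active learning with safety constraints. *NeurIPS*, 2022.
- G. Chamberlain. Quantile regression, censoring, and the structure of wages. *Advances in Econometrics*, 1994.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- Y. David, B. Szörényi, M. Ghavamzadeh, S. Mannor and N. Shimkin. PAC bandits with risk constraints. *ISAIM*, 2018.
- R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
- H. Dette and M. Trampisch. Optimal designs for quantile regression models. *JASA*, 2012.
- S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
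- GRAB: Risk-aware online decision making with high-dimensional covariates. arXiv:2612.19912, 2026.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning partitions almost optimally. *FOCS*, 2020.
- S. R. Howard and A. Ramdas. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 2022.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- R. Koenker. *Quantile Regression*. Cambridge University Press, 2005.
- E. H. Lloyd. Least-squares estimation of location and scale parameters using order statistics. *Biometrika*, 1952.
- X. Pan and W.-X. Zhou. Multiplier bootstrap for quantile regression: non-asymptotic theory under random design. *Information and Inference*, 2021.
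- C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- M. Soare, A. Lazaric and R. Munos. Best-arm identification in linear bandits. *NeurIPS*, 2014.

## A SAMPLE COMPLEXITY ANALYSIS

We may assume that $\mathbb E[\tau]<\infty$ on the class. We use the following consequence of Lemma 1 of Kaufmann et al. (2016). If instances $P$ and $P'$ have different answers, and $N_z$ counts the samples of the task–arm–metric triple $z$, then
$$\sum_z\mathbb E_P[N_z]\,\mathrm{KL}(P_z,P'_z)\ge\mathrm{kl}(\delta,1-\delta).\tag{2}$$

### A.1 THE HARD INSTANCES

**Noise.** For $\ell>0$, put $\lambda=2\Delta/\ell$. Let $\zeta$ have density $\lambda e^{-\lambda z/(1-\phi)}$ for $z\ge0$ and $\lambda e^{\lambda z/\phi}$ for $z<0$. Its distribution function $G$ satisfies $G(0)=\phi$. Since $\lambda\ell=2\Delta\le v/2$, the density varies by at most a factor $e^{1/2}$ on $[-\ell,\ell]$, and
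$$G(-\ell)<\phi-\Delta,\qquad G(\ell)>\phi+\Delta.\tag{3}$$
The log-density is $\log\lambda-(\lambda/v)\psi(z)$, where $\psi(z)=z(\phi-\mathbb 1\{z<0\})$. Also $\frac{d}{dy}\mathbb E\,\psi(\zeta-y)=G(y)-\phi$. Hence
$$\mathrm{KL}(\zeta+t,\ \zeta+t')=\frac\lambda v\int_0^{t'-t}(G(y)-\phi)\,dy\le\frac{\lambda^2(t-t')^2}{2v}.\tag{4}$$

For Theorem 1, let $L=\log\kappa\ge1$ and $\ell=L/4$, so that $\lambda=8\Delta/L$. A risk metric with scale $w>0$ is
$$Y=-we^{-\zeta}=-e^{-(\zeta+t)},\qquad t=-\log w.$$
All its quantiles are proportional to $w$, and (4) bounds the divergence between two such metrics. By (3), its density ratio in Condition 2 is at most $e^{2\ell+1/2}\le\kappa$. Take $b=-e^{-t_b}$. The constraint is satisfied with gap greater than $\Delta$ if $t\le t_b-\ell$, and violated with gap greater than $\Delta$ if $t\ge t_b+\ell$.

**Tasks.** Let $B=\lfloor(d-1)/3\rfloor$, and let $\Pi\subset[0,1]$ be finite. The tasks are triples $(i,\nu,p)\in[K-1]\times[B]\times\Pi$, duplicated if necessary to reach $M$. Their features, padded with zeros, are
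$$\big(e_\nu\otimes(1,p,p^2),\ i+\tfrac14\big).$$
In task $(i,\nu,p)$, give arm $i'$ the objective mean $4(i+\frac14)i'-2i'^2$, which is linear in the features. Arm $i$ has the largest mean, and any two means differ by at least $1$. Arm $K$ has $w\equiv1$ and will always be feasible.

A *cell* is a triple $(i,j,\nu)\in[K-1]\times[S]\times[B]$. It consists of the $j$-th risk metric of arm $i$ on all tasks whose middle index is $\nu$. Each cell may be given its own scale function $w(p)$, which can be any positive polynomial of degree at most two. We use either $w\equiv1$ or
$$w(p)=(p-p^*)^2+w_0 .$$
In the second case we call $p^*$ the *needle* of the cell. The parameters will make the constraint fail exactly at $p^*$, so that arm $i$ is not the answer in task $(i,\nu,p^*)$.

### A.2 PROOF OF THEOREM 1(a)

Let $m=\lfloor M/((K-1)B)\rfloor$ and $\Pi=\{1/m,2/m,\dots,1\}$. Set $w_0=m^{-2}e^{-2\ell}$ and $t_b=2\log m+\ell$. A needle has $t=t_b+\ell$, and all other points have $t\le t_b-\ell$.

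Let $P$ have $w\equiv1$ in every cell, so that $t\equiv0$. Let $P'$ add one needle $p^*$ to one cell. If $|p-p^*|=g/m>0$, then $|t|\le\log2+2\log(m/g)$ under $P'$. Since $m^{-1}\sum_{g\le m}\log^2(m/g)\le2$, for every $p$ the average of $t^2$ over $p^*\in\Pi$ is at most $C(1+L^2/m)$.

Average (2) over $p^*$ and apply (4). Under $P$, the expected number of samples in the cell is at least
$$\frac{c\,v\log(1/\delta)}{\lambda^2(1+L^2/m)}\ge c\min\{m,L^2\}\frac v{\Delta^2}\log\frac1\delta .$$
Summing over the $(K-1)SB$ cells proves (a). $\square$

### A.3 PROOF OF THEOREM 1(b)

Let $k_0$ be the largest integer with $(K-1)B2^{k_0}\le M$. Put $k_1=\lceil\log_2S\rceil$ and $k=k_0-k_1$. The assumption on $M$ gives $k\ge\frac12\log_2M$, $k\ge48$ and $2^{k/32}\ge L^2$.

Let $\Pi$ consist of the points $\sum_{l\le k_0}2\epsilon_l3^{-l}$ with $\epsilon_l\in\{0,1\}$, viewed as the leaves of a binary tree. Set $w_0=9^{-k_0}e^{-2\ell}$ and $t_b=k_0\log9+\ell$. If $p\ne p^*$ share exactly $n$ initial digits, then $3^{-n-1}\le|p-p^*|\le3^{-n}$. So the constraint fails only at the needle, all gaps exceed $\Delta$, and
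$$t=n\log9+O(1)+2\ell\,\mathbb 1\{p=p^*\},\tag{5}$$
where $n=k_0$ if $p=p^*$.

Give each cell $(i,j,\nu)$ an independent needle, uniform among the $2^k$ leaves below the $j$-th node of depth $k_1$. The correct answer determines all the needles. Fix one cell, and condition on the other needles.

**Auxiliary questions.** Consider an observer who follows the strategy and also asks questions whose answers the strategy does not see. The observer keeps a *root*, a node known to lie above the needle, which starts at depth $k_1$. Before each sample, it repeats the following step as long as possible.

> If a node $g\ge24$ levels below the root has posterior probability $\pi>2^{-g/16}$, ask whether the needle lies in its subtree. If it does, move the root to that node.

This loop terminates, since each question either lowers the root or excludes a node. The observation ends once the root has descended at least $k/2$ levels, or when the strategy stops.

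The answer to a question has entropy at most $\pi\log_2(e/\pi)\le\pi g/8$ bits. The quantity $\pi g$ is the expected descent of the root at that question. The total descent is at most $k$, so all questions together contribute at most $k/8$ bits of mutual information.

At the end, the observer can recover the first $\lceil k/2\rceil$ random digits with error probability at most $1/4$, either from the root or from the output of the strategy. By Fano's inequality, its total information is at least $3k/8-1$ bits. By the chain rule, the samples contribute at least $k/4-1\ge k/8$ bits.

**Information in one sample.** Samples outside the cell contribute nothing. Consider a sample at a point $p$ of the cell, and let $n_0$ be the length of the common prefix of $p$ and the current root.

If $p$ is not below the root, then $n=n_0$. Otherwise, because the loop has terminated, the posterior satisfies
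$$\mathbb P(n-n_0\ge g)\le2^{-g/16}\quad(g\ge24),\qquad\mathbb P(p^*=p)\le2^{-k/32}.$$
In both cases, (5) gives $\mathbb E(t-n_0\log9)^2\le C(1+L^22^{-k/32})\le C$. Mutual information is at most the average divergence to any reference law. Using the reference $t'=n_0\log9$ in (4), we find that the sample contributes at most $C\lambda^2/v$.

The cell therefore receives at least $ckv/\lambda^2$ samples in expectation under the prior. Sum over the cells, and choose an instance whose expected total is at least the prior average. $\square$

### A.4 PROOF OF THEOREM 1(c)

Use only the tasks $(1,1,p)$, with the tree of Appendix A.3 at depth $k_0=\lfloor\log_2M\rfloor$. Put a needle only in cell $(1,1,1)$. Compare two instances whose needles are sibling leaves, and write $t,t'$ for their parameters at a point $p$.

If $p$ is one of the two leaves, then $|t-t'|\le CL$. Otherwise, let $p$ share $n$ digits with them. The derivative of $y\mapsto\log((p-y)^2+w_0)$ has absolute value at most $2/|p-y|$, so $|t-t'|\le12\cdot3^{n-k_0}$. At most $2^{k_0-n}$ sibling pairs share exactly $n$ digits with $p$. Thus, for every $p$, the sum of $(t-t')^2$ over all sibling pairs is at most $CL^2$.

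The sample sizes do not depend on the instance. Summing (2) over the $2^{k_0-1}\ge M/4$ pairs gives $C\tau\lambda^2L^2/v\ge M\log(1/\delta)$. Since $\lambda L=8\Delta$, this proves (c). $\square$

## B THE OPTIMAL STRATEGY

### B.1 PROOF OF LEMMA 1

Represent each draw as $Q_a(U)$, with $U$ uniform on $(0,1)$. We use only that $Q_a$ is strictly increasing and is linear in $x_a$ on the window. The functions $p\mapsto-Q_a(1-p)$ have the same properties, so it suffices to treat UPPER. Put $\epsilon=1/224$.

**Step 1: the discrepancy of a batch.** Let $\xi$ be the least positive integer such that $|U_{(js)}-j\eta|\le\xi\eta$ for all $j\in\mathcal J$. We claim that
$$\mathbb P(\xi>z)\le2e^{-z^2/80}\qquad(z=1,\dots,R).\tag{6}$$
Let $\Gamma(p)$ count the uniforms that are at most $p$. If $\xi>z$, then $|\Gamma(p)-np|\ge zs$ for some $p$ within $2h$ of $u$. To bound the probability of this event, we may assume $u\le1/2$ by reflection. Let $p_1=u+2h\le3/4$.

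The process $(\Gamma(p)-np)/(1-p)$ is a martingale on $[0,p_1]$. By Doob's inequality for its exponentials, the probability is at most the two-sided Chernoff bound for $|\Gamma(p_1)-np_1|\ge zs/4$. The variance of $\Gamma(p_1)$ is at most $2nv_u\le2s^2$, and $z\le s$. Bernstein's bound now gives (6).

Consider the idealized experiment in which each batch is drawn conditionally on $\xi\le R$. Its total variation distance from the real experiment is at most $6Ne^{-R^2/80}$. This is at most $\epsilon$ when $R\ge C\sqrt{\log2d}$.

We work in the idealized experiment from now on. The uniforms of different batches remain independent, and their law does not depend on the task. Inequality (6) now holds for all integers $z\ge1$, so $\mathbb Ee^{2\xi}\le C_0$ for an absolute constant $C_0$.

**Step 2: deterministic comparisons.** Define
$$W_a(J)=\max_{1\le j\le J}e^{-j}\big(Q_a((k+j)\eta)-Q_a((k-j)\eta)\big).$$
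A batch from task $a$ satisfies $Q_a((j-\xi)\eta)\le Y^{[j]}\le Q_a((j+\xi)\eta)$ for $j\in\mathcal J$. Since $\xi\le R$ and $k\pm5R\in\mathcal J$, we obtain
$$|Y^{[k]}-Q_a(k\eta)|\le e^\xi W_a(R),\tag{7}$$
$$e^{-\xi}W_a(J-R)\le\widehat W(J)\le e^\xi W_a(J+R)\qquad(J=2R,\ 4R).\tag{8}$$

**Step 3: validity.** Fix $a$, and condition on $k$, the tasks $a_l$ and the first batches. This fixes $\alpha$. If $\alpha$ does not exist, then $\overline q(a)=+\infty$ and the event in (i) does not occur.

Let $V$ have the law of $U_{(ks)}$. It lies in $[u-h,u-h/2]$, where $\sum_l\alpha_lQ_{a_l}(p)=Q_a(p)$. Therefore
$$\mathbb E\sum_l\alpha_lZ_l=\mathbb E\,Q_a(V)=:\mu_a .$$
By (7), $Q_a(u-h)\le\mu_a\le Q_a(k\eta)+C_0W_a(R)$.

Put $\sigma^2=\sum_l\alpha_l^2W_{a_l}(R)^2$. By (7) and Chebyshev's inequality, $|\sum_l\alpha_lZ_l-\mu_a|\le\sigma\sqrt{C_0/\epsilon}$ with probability at least $1-\epsilon$.

Fix an integer $z_0$ with $2e^{-z_0^2/80}\le\epsilon/2$. By Markov's inequality, with probability at least $1-\epsilon$ the indices whose second batch has $\xi>z_0$ carry at most half of $\sigma^2$. On this event, (8) gives $\sum_l\alpha_l^2B_l^2\ge e^{-2z_0}\sigma^2/2$.

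Set $C_1=e^{z_0}\sqrt{2C_0/\epsilon}$. Then, with probability at least $1-2\epsilon$,
$$\mu_a\le\overline q(a)\le\mu_a+2C_1\Big(\sum_l\alpha_l^2B_l^2\Big)^{1/2}.\tag{9}$$
Including the cost of idealization, the probability in (i) is at most $3\epsilon$.

**Step 4: the width at a random task.** Let $a_0\sim\rho$ be independent of everything else. For the analysis, give it two idealized batches, with spreads $A_0$ and $B_0$. Given $k$, the triples $(a_l,A_l,B_l)$, $0\le l\le N$, are i.i.d.

Let $H$ be the orthogonal projection onto the column space of the $(N+1)\times d$ matrix whose rows are $y_l^\top=x_{a_l}^\top/A_l$. By exchangeability, $\mathbb EH_{00}\le d/(N+1)$. Hence $H_{00}\le1/2$ with probability at least $1-\epsilon$.

We have $y_0=\sum_{l=0}^NH_{0l}y_l$, and $H_{0l}=y_l^\top y$ for some vector $y$. So, when $H_{00}<1$, the numbers $H_{0l}/(1-H_{00})$, $l\ge1$, form the minimum-norm representation of $y_0$ by $y_1,\dots,y_N$. The coefficients for task $a_0$ therefore exist and satisfy
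$$\alpha_lA_l=\frac{A_0H_{0l}}{1-H_{00}} .\tag{10}$$

Let $\omega_l=(B_l/A_l)^2$. By (8), $\omega_l\le e^{2\xi+2\xi'}$, where $\xi$ and $\xi'$ are the discrepancies of the two batches. Exchangeability and the identity $\sum_{l'}H_{l'l}^2=H_{ll}\le1$ give
$$\mathbb E\sum_{l=0}^NH_{0l}^2\,\omega_l=\frac1{N+1}\,\mathbb E\sum_{l=0}^NH_{ll}\,\omega_l\le C_0^2 .$$
Thus, with probability at least $1-3\epsilon$, we have simultaneously
$$H_{00}\le\tfrac12,\qquad\sum_lH_{0l}^2\omega_l\le C_0^2/\epsilon,\qquad A_0\le e^{z_0}W_{a_0}(5R).$$
By (10), these imply $(\sum_l\alpha_l^2B_l^2)^{1/2}\le CW_{a_0}(5R)$. Combining this with (9), there is an absolute constant $C_2\ge1$ such that, with probability at least $1-5\epsilon$,
$$\overline q(a_0)\le Q_{a_0}(k\eta)+C_2W_{a_0}(5R).\tag{11}$$

**Step 5: the random level.** Fix $a$ and let $g_j=m_a-Q_a(j\eta)$ for $j\in\mathcal J$. This sequence is positive and decreasing, and its largest term is at most $2D$ times its smallest. Put $\gamma=1/(2C_2)$. Call $k$ *regular* for $a$ if
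$$|\log g_j-\log g_k|\le\gamma|j-k|\qquad\text{for all }j\in\mathcal J.$$

At most $2\log(2D)/\gamma$ indices are irregular, by the discrete form of Riesz's rising sun argument. Take the smallest $k$ for which some $j>k$ violates the inequality. Remove $\{k,\dots,j-1\}$ and repeat among the indices that are at least $j$. The removed intervals cover every index with a violation to its right. Each has length less than $\gamma^{-1}\log(g_k/g_j)$, so their total length is at most $\log(2D)/\gamma$. Violations to the left are handled in the same way.

The index $k$ is uniform over $R$ values. If $R\ge C\log2D$, it is therefore regular for $a_0$ with probability at least $1-\epsilon$. At a regular index,
$$W_{a_0}(5R)\le g_k\max_{j\ge1}e^{-j}(e^{\gamma j}-e^{-\gamma j})\le g_k\max_{j\ge1}2\gamma je^{-j/2}\le2\gamma g_k .$$
Then (11) gives $\overline q(a_0)\le Q_{a_0}(k\eta)+g_k=m_{a_0}$. Including the cost of idealization, the total failure probability is at most $7\epsilon=1/32$. $\square$

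### B.2 PROOF OF THEOREM 2

The algorithm takes $6NnT$ samples, which gives the stated count. Its computations consist of sorting and least squares.

Call a proposal for $a$ *bad* if it lies outside $[Q_a(u-h),Q_a(u+h)]$. A bad proposal requires $\overline q(a)<Q_a(u-h)$ or $\underline q(a)>Q_a(u+h)$. By Lemma 1(i), it has conditional probability at most $1/16$ in each round.

Since $1+(e-1)/16\le e^{1/8}$, the number $b_a$ of bad proposals satisfies $\mathbb Ee^{b_a}\le e^{T/8}$. Hence
$$\mathbb P(\exists a:\ b_a\ge T/4)\le Me^{-T/8}\le\delta .$$
Outside this event, fewer than half of the proposals for any reported task are bad. Their median lies in the required interval, which proves (i).

A proposal is made whenever $\overline q(a)\le m_a\le\underline q(a)$. By Lemma 1(ii), the $\rho$-mass of the tasks without a proposal has conditional expectation at most $1/16$. Let $n_a(t)$ count the rounds up to $t$ without a proposal for $a$, and put $\Phi_t=\sum_ae^{n_a(t)}$. The choice of $\rho$ gives $\mathbb E[\Phi_{t+1}\mid\text{past}]\le e^{1/8}\Phi_t$. Therefore
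$$\mathbb P(\exists a:\ n_a(T)\ge T/2)\le Me^{T/8-T/2}\le\delta,$$
which proves (ii). $\square$

### B.3 PROOF OF THEOREM 3

**(a)** For each $(i,j)$, apply Theorem 2 with $u=\phi\pm\Delta/2$, $h=\Delta/2$, confidence $\delta/(8KS)$ and $R=\lceil C(\log\kappa+\sqrt{\log2d})\rceil$. Here $v_u\asymp v$, $h\le v_u/2$ and $D\le1+\kappa$. With probability at least $1-\delta/2$, all tasks, arms and constraints receive values $q^-,q^+$ with
$$Q(\phi-\Delta)\le q^-\le Q(\phi)\le q^+\le Q(\phi+\Delta).$$
Declare the constraint satisfied if $q^+\le b$, and violated if $q^->b$. These declarations are correct, and by Condition 1 one of them is made.

For the objective, we use the theorem of Kiefer & Wolfowitz (1960) with the rounding of Allen-Zhu et al. (2021). Together they give, in polynomial time, a list of $O(d)$ tasks whose features span all the $x_a$ and whose Gram matrix $\Lambda$ satisfies $x_a^\top\Lambda^+x_a\le1$ for all $a$. Sample this list $\lceil C\Delta_0^{-2}\log(MK/\delta)\rceil$ times per arm. With probability at least $1-\delta/2$, least squares estimates all the means within $\Delta_0/3$. Recommend the empirically best arm among those declared feasible.

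**(b)** For integers $l,m\ge0$, let $\Delta^{(l)}=r2^{-l}$ and $R_m=2^m\lceil C\sqrt{\log2d}\rceil$. Order the pairs $(l,m)$ by increasing priority $(m+1)^24^{l+m}$. At the $t$-th pair, run the constraint step of (a) with gap $\Delta^{(l)}$, resolution $R_m$ and confidence $\delta/(16KSt^2)$. Continue until every constraint has a declaration. By Theorem 2(i), the probability of any wrong declaration is at most $\delta/4$, on every instance satisfying Assumptions 1–2.

On $\mathcal S(\Delta,\kappa,\Delta_0)$, let $l^*$ and $m^*$ be the least indices with $\Delta^{(l^*)}\le\Delta$ and $R_{m^*}\ge C\log(2+2\kappa)$. Let $\pi^*$ be the priority of this pair. With probability at least $1-\delta/4$, the constraint phase ends by the time this pair has been processed.

The pairs of priority at most $\pi^*$ satisfy
$$\sum4^{l+m}\le\frac43\sum_{m\ge0}\frac{\pi^*}{(m+1)^2}\le3\pi^*,$$
and there are $O(\log^2(\kappa/\Delta))$ of them. Since $m^*+1\le C(1+\log\log\kappa)$, the cost of this phase is as claimed.

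Finally, for $l=1,2,\dots$, estimate all the means to accuracy $2^{-l}$ with confidence $\delta/(8l^2)$. Stop once, in every task, one feasible arm leads all other feasible arms by more than $2^{1-l}$. With probability at least $1-\delta/4$, all these estimates are accurate. The phase then returns the correct arms, and it stops as soon as $2^{2-l}<\Delta_0$, if not earlier. $\square$

## C EXTENSION TO A SINGLE LINEAR QUANTILE

### C.1 PROOF OF THEOREM 4(a)

Put $d'=d-2$ and $m=\min\{\lfloor M/K\rfloor,\lceil d\kappa^2\rceil\}$. There are unit vectors $y_1,\dots,y_m\in\mathbb R^{d'}$ with
$$y_p^\top y_{p'}\le\tfrac12\quad(p\ne p'),\qquad\sum_{p'\ne p}(y_p^\top y_{p'})^2\le8m/d'\quad\text{for every }p.$$
To see this, draw $2m$ normalized random sign vectors. The first property fails with probability at most $2m^2e^{-d'/8}<1/2$, because $d\ge C\log\kappa$. With probability at least $1/2$, the squared inner products over ordered pairs of distinct vectors sum to at most $8m^2/d'$. Keep the $m$ vectors with the smallest row sums.

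Use tasks $(i,p)\in[K-1]\times[m]$ with features $(1,y_p,i+\frac14)$, and the objective of Appendix A.1. A cell is now a pair $(i,j)$ with $i<K$.

Take $\zeta$ as in Appendix A.1 with $\ell=1$, and let $b=1$. The risk metrics are $Y=\Xi(\zeta+t)$, where $\Xi(z)=\kappa z/2$ for $z\le0$ and $\Xi(z)=z$ for $z\ge0$. The $\phi$-quantile is $\Xi(t)$, and the density ratio is at most $e^{1/2}\kappa/2\le\kappa$. By (3), the constraint is satisfied when $t\le0$ and violated when $t=2$, in both cases with gap greater than $\Delta$.

Under $P$, let every $\phi$-quantile equal $-2$. Under $P'$, change those of one cell to $-2+4y_p^\top y_{p^*}$. At $p^*$ we then have $t=2$, a change of at most $4$. Elsewhere $t$ remains nonpositive and changes by $8y_p^\top y_{p^*}/\kappa$.

For every $p$, the average squared change over $p^*$ is at most $C(1/m+1/(d\kappa^2))$. By (2) and (4), each cell receives at least $c\min\{m,d\kappa^2\}v\Delta^{-2}\log(1/\delta)$ samples in expectation under $P$. Summing over the $(K-1)S$ cells proves the bound. $\square$

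### C.2 PROOF OF THEOREM 4(b)

Fix $(i,j)$ and write $q_a=Q_a(\phi)$. Let $f_a^+$ and $f_a^-$ be the supremum and infimum of the density in Condition 2. We replace one round of Algorithm 1, keeping $\epsilon=1/224$ and $N=448d$. Draw $a_1,\dots,a_N$ from $\rho$, and compute two statistics for each.

*The weight.* Take $n_0=\lceil Cv\Delta^{-2}\log2d\rceil$ draws, and let $\hat Y(p)$ be their order statistic of rank $\lceil n_0p\rceil$. Set
$$A=\min\big\{\hat Y(\phi+\tfrac23\Delta)-\hat Y(\phi+\tfrac13\Delta),\ \ \hat Y(\phi-\tfrac13\Delta)-\hat Y(\phi-\tfrac23\Delta)\big\}.$$
If the four underlying uniform order statistics lie within $\Delta/12$ of their nominal levels, then
$$\Delta/(6f_a^+)\le A\le|b-q_a|.\tag{12}$$

*The estimate.* Let $m^*=\lceil\log_2N\rceil$ and $n=\lceil C'v\kappa^2m^*/\Delta^2\rceil$, with $C'$ a large constant. Let $G_m$ and $G'_m$ be sample $\phi$-quantiles of independent batches of size $2^mn$. Let $\chi_m$ be independent Bernoulli variables with mean $2^{-m}$. Set
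$$Z=G_0+\sum_{m=1}^{m^*}2^m\chi_m(G_m-G'_{m-1}).$$
A batch is drawn only when it is needed, so $Z$ costs $O(nm^*)$ samples in expectation.

Idealize the experiment as in Appendix B.1. Condition each weight batch on the event preceding (12). Condition the uniform order statistic behind each $G_m$ and $G_m'$ to lie within $\Delta$ of $\phi$. By Bernstein's inequality and a union bound, this changes the law of the round by at most $\epsilon$ in total variation.

The uniform order statistic behind $G_m$ has mean squared distance at most $Cv/(2^mn)$ from $\phi$. By (12),
$$\mathbb E(G_m-q_a)^2\le\frac{Cv}{2^mn(f_a^-)^2}\le\frac{CA^2}{C'2^mm^*}.$$
Also $\mathbb EZ=\mathbb EG_{m^*}$. So for any fixed $\gamma>0$, a large enough $C'$ gives
$$|\mathbb EZ-q_a|\le\gamma A/\sqrt N,\qquad\operatorname{Var}Z\le\gamma^2A^2 .$$

For each task $a$, choose $\alpha$ as in UPPER, and abstain if none exists. Put $\hat q=\sum_l\alpha_lZ_l$ and $\sigma^2=\sum_l\alpha_l^2A_l^2$. By Cauchy–Schwarz, the bias of $\hat q$ is at most $\gamma\sigma$. Its standard deviation is also at most $\gamma\sigma$. For a small absolute $\gamma$, Chebyshev's inequality gives $\mathbb P(|\hat q-q_a|\ge\sigma/2)\le\epsilon$.

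Propose "satisfied" if $\hat q\le b-\sigma/2$ and "violated" if $\hat q\ge b+\sigma/2$. Otherwise abstain. For every task, a wrong proposal has probability at most $2\epsilon$ in the real experiment.

For $a_0\sim\rho$, argue as in Step 4 of Appendix B.1. With probability at least $1-\epsilon$ we have $H_{00}\le1/2$. Then (10) and (12) give
$$\sigma^2=\frac{A_0^2H_{00}}{1-H_{00}}\le|b-q_{a_0}|^2 .$$
So the probability of abstaining on $a_0$ is at most $3\epsilon$.

Both probabilities are below $1/16$. The argument of Appendix B.2, with a majority vote in place of the median, therefore classifies all tasks in $O(\log(MKS/\delta))$ rounds, with error probability at most $\delta/(2KS)$. Each round costs $O(dv\kappa^2\Delta^{-2}\log^2(2d))$ samples in expectation. Summing over $(i,j)$ and estimating the objective as in Theorem 3(a) completes the proof. $\square$
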